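# Exact Inference in Dense Graphical Models with Noisy Unary Potentials

Claude

*Autonomous unpublished manuscript*

*Dual decomposition recovers the most likely (MAP) assignment of a graphical model when the linear programming (LP) relaxation has a unique, integral solution. Random perturbation is a standard way to remove ties. We show that in dense models it also removes the computational hardness. Consider $n$ variables with a fixed number of labels and arbitrary factors of bounded arity, where a factor on $p\ge2$ variables has magnitude at most $B/n^{p-1}$. Suppose the unary potentials are independent, with label differences of density at most $\phi$. We give a deterministic algorithm that always returns an exact MAP assignment, in expected time $n^{O(1+\phi^2B^2)}$. This is polynomial for every fixed ratio of coupling to noise, and the order of the exponent is optimal under the randomized exponential time hypothesis. For fixed $\phi B$, we also show that with probability 0.99 the MAP assignment is the unique solution of the LP relaxation with clusters of size $O(\log^5 n)$. A weaker running time bound holds for pairwise models that are not dense.*

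## 1 Introduction

Finding the MAP assignment of a graphical model is NP-hard, yet instances built from measured data are often solved exactly. A common tool is dual decomposition, which passes messages from factors to variables and then lets each variable take its best label. Sontag et al. (2011) showed that an optimal dual solution can be chosen to make this local decoding unambiguous exactly when the LP relaxation has a unique, integral solution. They also showed that ties can make decoding NP-hard even for a tight relaxation, and suggested two remedies: perturbing the objective, and tightening the relaxation. These results leave open for which models the remedies yield efficient exact inference.

We study this question for *dense* models, in which a variable may interact weakly with all the others. The interactions can have any signs and any structure. Density alone does not help, since rescaling makes any model with finite potentials dense without changing its MAP assignment. We prove that noise in the unary potentials does help. If the noise is any fixed fraction of the total coupling that a variable can have, however small the fraction, then exact inference takes expected polynomial time.

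Earlier general results on dense models are approximate. In our normalization, an additive error of $\epsilon n$ can be reached in time $n^{O(1+B^2/\epsilon^2)}$, and faster by later methods (Arora et al., 1999; Frieze and Kannan, 1999). Cluster relaxations give similar guarantees (Fernandez de la Vega and Kenyon-Mathieu, 2007; Yoshida and Zhou, 2014; Jain et al., 2019). Noise is only guaranteed to separate the two best assignments by about $1/(\phi n)$ (Mulmuley et al., 1987; Beier and Vöcking, 2006), and at that accuracy these bounds are exponential.

Sharper guarantees have needed other assumptions. Bilu et al. (2013) solve dense cut problems exactly when *every* variable has a large margin. Lang et al. (2021) analyze Potts models close to a stable instance. Correlation decay treats bounded-degree models whose random terms dominate the couplings (Gamarnik et al., 2014; Helmuth et al., 2021). Branch-and-bound is polynomial on random integer programs with a fixed number of constraints (Dey et al., 2021; Borst et al., 2023). We know of no earlier exact polynomial algorithm for arbitrary dense interactions at every constant noise level.

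Section 2 gives two examples, and section 3 states the model and the main guarantees. Section 4 describes the algorithm. Section 5 shows that small clusters make the LP relaxation exact, and section 6 treats general pairwise models. The longer proofs are in the appendix.

## 2 Motivating Examples

In a fully connected model for image labeling (Krähenbühl and Koltun, 2011), every pair of pixels is coupled. A bounded kernel divided by $n$ gives a dense model. The unary potentials come from noisy measurements. Our results apply when this noise is independent across pixels and the couplings do not depend on it.

The second example shows that the basic relaxation does not account for our results. Take binary variables with $|\theta_i(x_i)|\le1$ and $\theta_{ij}(x_i,x_j)=\frac Bn 1[x_i\ne x_j]$ for all pairs. The pairwise LP can make every pair disagree, so its value is at least $B(n-1)/2-n$. No assignment scores more than $Bn/4+n$. For $B>8$ the gap is therefore linear in $n$, whatever the unary potentials are.

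## 3 Dense Models and Local Decoding

There are $n\ge2$ variables, each with $q\ge2$ labels. We seek

$$\mathrm{MAP}=\max_x\theta(x),\qquad \theta(x)=\sum_i\theta_i(x_i)+\sum_f\theta_f(x_f),$$

where $f$ ranges over the sets of between $2$ and $r$ variables. Absent factors are zero.

The model is *$B$-dense* if $|\theta_f(x_f)|\le Bn^{1-|f|}$ for all $f$ and $x_f$. It is *$\phi$-noisy* if the $\theta_f$ are fixed, the vectors $\theta_i$ are independent, and each difference $\theta_i(a)-\theta_i(a')$ with $a\neq a'$ has density at most $\phi$. The means are arbitrary and unknown to the algorithm. We write

$$k=1+\phi^2B^2 .$$

Unless stated otherwise, constants in $O(\cdot)$ depend only on $q$ and $r$. Running times count exact arithmetic operations and comparisons.

The *margin* $m(v)$ of a vector $v\in\mathbb R^q$ is its largest entry minus its second largest. For fixed $v$, a union bound over pairs of labels gives

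$$\Pr[m(\theta_i+v)\le\xi]\le q^2\phi\,\xi. \tag{1}$$

### 3.1 Messages and Beliefs

Let $\Delta$ be the set of arrays $\mu=(\mu_i(a))$ in which every $\mu_i$ is a probability vector. We identify assignments with the vertices of $\Delta$. Any real array $\mu$ defines messages and beliefs

$$\delta_{fi}(a)=\sum_{x_{f\setminus i}}\theta_f(a,x_{f\setminus i})\prod_{j\in f\setminus i}\mu_j(x_j),\qquad b_i(a;\mu)=\theta_i(a)+\sum_{f\ni i}\delta_{fi}(a).$$

We write $b(\mu)$ for the array of beliefs, $\|\cdot\|$ for the maximum norm, and $m_i(b)=m(b_i)$. Note that $|m_i(b)-m_i(b')|\le2\|b_i-b_i'\|$. To *decode* $b$ is to choose a best label at each variable, with a fixed rule for ties.

A point $\mu\in\Delta$ is *$\tau$-stable at $i$* if every label with $\mu_i(a)>0$ is within $\tau$ of the best under $b_i(\cdot\,;\mu)$. It is *$\tau$-stable* if this holds at all $i$. The $0$-stable assignments are the *local optima*, which no change of one variable improves. Every MAP assignment is one of them.

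Density makes the beliefs Lipschitz. For a set $T\not\ni i$ with $|T|\le r-2$, and labels $a$ and $x_T$, define an array $g$ by

$$g_j(c)=n^{|T|}\theta_{T\cup\{i,j\}}(a,x_T,c)\quad\text{for } j\notin T\cup\{i\},$$

and by zero elsewhere. The set $\mathcal G$ of these arrays has size $n^{O(1)}$, and their entries are at most $B/n$ in magnitude. The derivative of $b_i(a;\mu)$ in direction $v$ is

$$\sum_{T,x_T}n^{-|T|}\prod_{l\in T}\mu_l(x_l)\,\langle g,v\rangle .$$

The absolute values of the weights sum to at most $\exp(\|\mu\|_1/n)$. Since $e^3<21$, all arrays with $\|\mu\|_1,\|\mu'\|_1\le3n$ satisfy

$$\|b(\mu)-b(\mu')\|\le21\max_{g\in\mathcal G}|\langle g,\mu-\mu'\rangle|\le\frac{21B}{n}\|\mu-\mu'\|_1. \tag{2}$$

### 3.2 Main Guarantees

**Theorem 1.** *There is a deterministic algorithm that, given $B$, $\phi$ and a $B$-dense model, lists all local optima and returns a MAP assignment. It is correct for every choice of unary potentials. If the model is $\phi$-noisy, its expected running time is $n^{O(1+\phi^2B^2)}$.*

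In particular, the expected number of local optima is $n^{O(k)}$. The randomized exponential time hypothesis (ETH) asserts that 3SAT has no bounded-error algorithm that is subexponential in the number of variables. Under it, the exponent in theorem 1 has the right order.

**Theorem 2.** *Consider binary pairwise $B$-dense models in which the differences $\theta_i(1)-\theta_i(0)$ are independent and uniform on intervals of length one, so that $\phi=1$. Under the randomized ETH, no algorithm finds the MAP assignment of every such model with probability $2/3$ in time $F(B)\,n^{o(B^2)}$, for any computable $F$.*

The proof is in appendix A.3.

## 4 A List Decoding Algorithm

Suppose we know the beliefs of a local optimum to accuracy about $\tau$. Then every variable whose margin exceeds $\tau$ can be decoded, as in dead-end elimination (Desmet et al., 1992). Noise should leave only $O(\phi\tau n)$ variables undecided. Together they can move a belief by only $O(\phi B\tau)$. Halving $\tau$ is therefore an approximation problem whose relative accuracy, about $1/(\phi B)$, is the same at every scale. Recursion on undecided variables was used for approximation by Karpinski and Schudy (2009).

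Two difficulties remain. Each halving multiplies the number of candidates by a polynomial, and there are about $\log n$ halvings. Also, the candidates depend on the noise, so Eq. 1 does not apply to them. Lemmas 4 and 5 address these in turn.

### 4.1 Covering a Face

A *face* of $\Delta$ restricts each variable to a nonempty set of labels. A variable is *free* if it has more than one allowed label.

**Lemma 3.** *Given a face with at most $d$ free variables and $\epsilon>0$, one can compute in time $n^{O(1+(Bd/n\epsilon)^2)}$ a set of its points, called an $\epsilon$-net, such that every $\mu$ in the face has $\|b(\mu)-b(\mu')\|\le\epsilon$ for some $\mu'$ in the set.*

*Proof.* We use the perceptron argument (Novikoff, 1962). Restrict the arrays in $\mathcal G$ to the free variables, so that their squared Euclidean norms are at most $G=qdB^2/n^2$. Put $\epsilon'=\epsilon/21$, and start $\mu'$ at a fixed vertex of the face.

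While some $g\in\pm\mathcal G$ has $\langle g,\mu-\mu'\rangle>\epsilon'$, replace $\mu'$ by the Euclidean projection of $\mu'+(\epsilon'/G)g$ onto the face. The squared distance to $\mu$ starts at no more than $2d$, and falls by at least $\epsilon'^2/G$ per step. The process thus stops within $2dG/\epsilon'^2$ steps, and then Eq. 2 gives the required accuracy. It suffices to list the results of all sequences from $\pm\mathcal G$ of at most this length. □

### 4.2 Refining the List

For a belief array $b$, let $\Phi(b,\tau)$ be the face allowing, at each variable, the labels within $2\tau/9$ of the best. We say that $b$ is *crowded at $\tau$* if more than $\psi\tau n$ variables have $m_i(b)\le\tau$, where

$$\psi=4q^6\phi .$$

The algorithm is given in Fig. 1.

> **Inputs:** A $B$-dense model and the numbers $B,\phi$.
>
> **Output:** All local optima, and a MAP assignment.
>
> **Algorithm:**
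>
> - Set $\tau=\tau_0=\max(18B,1/\psi)$. Let the list $\mathcal L$ contain only the array $(\theta_i)_i$.
> - While $\psi\tau n\ge8$:
>   1. For each $b\in\mathcal L$, compute a $(\tau/36)$-net of $\Phi(b,\tau)$. For each net point $\mu$ with $\|b(\mu)-b\|\le5\tau/36$, make $b(\mu)$ a child of $b$.
>   2. Among all children, choose a maximal set $\mathcal L'$ with pairwise distances greater than $\tau/36$.
>   3. If some member of $\mathcal L'$ is crowded at $\tau/2$, leave the loop. Otherwise set $\mathcal L\leftarrow\mathcal L'$ and $\tau\leftarrow\tau/2$.
> - Test every assignment in every $\Phi(b,\tau)$ with $b\in\mathcal L$. Return the local optima and the best of them.

**Figure 1:** Exact inference by list decoding.

The algorithm maintains that every local optimum $x$ has $\|b(x)-b\|\le\tau/9$ for some $b\in\mathcal L$. This holds initially because the messages into a variable sum to at most $(e-1)B$ in magnitude.

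Whenever it holds, $x\in\Phi(b,\tau)$. The net then supplies beliefs within $\tau/36$ of $b(x)$, and these pass the test in step 1. After step 2, some member of $\mathcal L'$ is within $\tau/18$ of $b(x)$. This preserves the property and proves that the output is always correct.

Every child comes from a $(\tau/2)$-stable point, since $2\tau/9+2\cdot5\tau/36=\tau/2$.

### 4.3 Why Does the List Stay Short?

Let $A$ be a set of variables. Call $\mu\in\Delta$ *$(\tau,A)$-regular* if it is $\tau$-stable at every $i\notin A$ and

$$\big|A\cup\{i:m_i(b(\mu))\le\xi\}\big|\le5\psi\xi n\qquad\text{for all }\xi\ge\tau. \tag{3}$$

**Lemma 4.** *There is a bound $\Lambda=n^{O(k)}$ such that, for all unary potentials, all $A$, and all $\tau\ge1/(\psi n)$, any set of $(\tau,A)$-regular points whose beliefs are pairwise more than $\tau/18$ apart has at most $\Lambda$ members.*

This deterministic statement is the main step, and is proved in appendix A.1. Keeping every belief accurate would cost $O(k\log n)$ bits per scale. We keep them accurate only on average, with more weight on small margins, which costs $O(k)$ bits per scale. Uniform accuracy is paid for once, at the end.

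The lemma bounds $|\mathcal L'|$. A child created at scale $\tau$ is within $5\sigma/18$ of its ancestor at scale $\sigma\in\{\tau,2\tau,\ldots,\tau_0\}$, and that ancestor is not crowded at $\sigma$. So the child has at most $\psi\sigma n$ margins that are at most $4\sigma/9$. This bound is trivial for $\sigma>\tau_0$.

Given $\xi\ge\tau/2$, the least $\sigma=2^j\tau$ with $4\sigma/9\ge\xi$ is less than $5\xi$. Every child thus comes from a $(\tau/2,\emptyset)$-regular point, and $|\mathcal L'|\le\Lambda$.

### 4.4 The Role of the Noise

Call a scale $\tau=2^{-t}\tau_0$, with $t\ge0$, *bad* if some $\tau$-stable point has beliefs crowded at $\tau$. The scale $\tau_0$ is never bad.

**Lemma 5.** *In a $B$-dense, $\phi$-noisy model, let $\tau$ be a scale with $d=\psi\tau n\ge4$. The probability that $\tau$ is the largest bad scale is at most $\Lambda q^{-2d}$.*

*Proof.* Let $\ell=\lceil d/2\rceil$. Call a set $A$ of size $\ell$ a *witness* if some $(\tau,A)$-regular point has margins at most $\tau$ throughout $A$.

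Fix $A$ and condition on the unary potentials outside it. The set of $(\tau,A)$-regular points is now fixed, and so are the distances between their beliefs. Choose a maximal subset with distances greater than $\tau/18$. By lemma 4 it has at most $\Lambda$ members. If $A$ is a witness, one of these members has margins at most $2\tau$ throughout $A$. By independence and Eq. 1,

$$\Pr[A\text{ is a witness}]\le\Lambda(2q^2\phi\tau)^\ell .$$

Now suppose that $\tau$ is the largest bad scale, and let $\mu$ be a $\tau$-stable point showing this. It is stable at all larger scales, none of which is bad. Hence it has at most $2\psi\xi n$ margins that are at most $\xi$, for every $\xi\ge\tau$. It is therefore $(\tau,A)$-regular for every $A$ of size $\ell\le d$.

There are consequently at least $\binom{\lfloor d\rfloor+1}{\ell}$ witnesses. Since $\binom n\ell\big/\binom{\lfloor d\rfloor+1}{\ell}\le(2n/d)^\ell$, Markov's inequality bounds the probability by

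$$\Lambda(4q^2\phi/\psi)^\ell\le\Lambda q^{-2d}.\qquad\square$$

*Proof of theorem 1.* Correctness was shown in section 4.2. There are $O(\log(nk))$ rounds, and every list has at most $\Lambda$ members. Each face has at most $\psi\tau n$ free variables, so by lemma 3 each round takes time $n^{O(k)}$.

If the loop ends through its condition, the last step tests at most $\Lambda q^8$ assignments. If it ends in step 3, the new scale is bad. Let $\tau'$ be the largest bad scale, and put $d=\psi\tau'n\ge4$. The remaining faces have at most $2d$ free variables, so at most $\Lambda q^{2d}$ assignments are tested. By lemma 5, each possible $\tau'$ contributes at most $\Lambda^2$ to the expected number. □

## 5 Tightness of Linear Programming Relaxations

We now return to dual decomposition, tightened with clusters as in Sontag et al. (2008). For $t\ge r$, the *level-$t$ relaxation* has a distribution $\nu_S$ for every set $S$ of at most $t$ variables, and requires these distributions to agree on intersections. It maximizes

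$$\mathrm{val}(\nu)=\sum_i\langle\theta_i,\nu_i\rangle+\sum_f\langle\theta_f,\nu_f\rangle .$$

**Theorem 6.** *For a $B$-dense, $\phi$-noisy model and $0<\eta\le1/2$, there is a level*

$$t=O\big(k\,\eta^{-2}\log^5(nk/\eta)\big)$$

*at which, with probability at least $1-\eta$, the relaxation has a unique solution and that solution is the MAP assignment.*

Strict complementary slackness, as in theorem 8.3 of Sontag et al. (2011), then gives a dual optimum that is locally decodable and certifies the answer. For fixed $\phi B$ and $\eta$, this LP has quasi-polynomial size.

The proof, in appendix A.2, uses correlation rounding (Barak et al., 2011; Raghavendra and Tan, 2012). That method normally leaves an additive error. We bound the error by a quantity that also measures the cost of being fractional under noise, which gives exactness.

## 6 General Pairwise Models

Couplings need not be of uniform size. In side-chain placement, for instance, they depend on distance. For a pairwise model with finite potentials, let $J_{ij}=\max_{a,c}|\theta_{ij}(a,c)|$ and $\|J\|_2^2=\sum_{i<j}J_{ij}^2$.

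**Theorem 7.** *There is a deterministic algorithm that, given $\phi$ and a $\phi$-noisy pairwise model, runs in time*

$$\exp\big(O((1+\phi^2\|J\|_2^2)\log^4n)\big)$$

*and returns the MAP assignment with probability at least $0.99$ over the noise.*

For example, on any graph of maximum degree $D$ with couplings $O(1/D)$ and fixed $\phi$, the time is $\exp(O((n/D)\log^4n))$. Unlike theorem 1, this result gives no certificate. The proof is in appendix A.4.

## 7 Discussion

For dense models, the cost of exact inference is governed by the squared ratio of coupling to noise. No condition on the signs or the graph is needed, and no constant ratio is too large for a polynomial algorithm.

The results have limits. The exponents contain large constants, and we do not claim that Fig. 1 is practical. The noise is not infinitesimal, and the assignment found is optimal for the noisy model. Our lower bound uses uniform noise, so Gaussian noise may allow a faster algorithm. We also do not know whether clusters of size independent of $n$ suffice in theorem 6, or whether the exponent in theorem 7 needs more than one logarithm.

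## Appendix: Technical Details

### A.1 Proof of Lemma 4

We construct a random array $\hat b$, by a procedure that does not know $\mu$, such that every $(\tau,A)$-regular $\mu$ satisfies

$$\Pr\big[\|\hat b-b(\mu)\|\le\tau/36\big]\ge n^{-O(k)}. \tag{4}$$

These events are disjoint for points whose beliefs are more than $\tau/18$ apart, so the lemma follows. The sampling step is a form of Maurey's empirical method (Pisier, 1981), and of the exhaustive sampling of Arora et al. (1999).

Throughout, we redefine the margin of every array to be zero on $A$. Put $\kappa=5\psi$. We use scales $\sigma=2^j\tau$ with $j\ge0$, and write $d=d(\sigma)=96\kappa\sigma n$.

If $d(\tau)>n$, the beliefs of a uniformly chosen point from a $(\tau/36)$-net of $\Delta$ satisfy Eq. 4, by lemma 3. Otherwise we descend from the largest scale with $d\le n$ to $\tau$. There are $O(\log n)$ such scales.

**Good estimates.** Fix a regular $\mu$. For an array $\hat b$ and a scale $\sigma$, let $e_j=\|\hat b_j-b_j(\cdot\,;\mu)\|$ and

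$$y_j=1+\frac{m_j(b(\mu))}\sigma,\qquad\hat y_j=1+\frac{m_j(\hat b)}\sigma,\qquad z_j=1+\frac{2e_j}\sigma .$$

Call $\hat b$ *$\sigma$-good* if $\sum_jz_j^2y_j^{-3/2}\le d/4$. By Eq. 3, at most $\kappa(1+u)\sigma n$ margins of $b(\mu)$ are at most $u\sigma$. Hence

$$\sum_jy_j^{-3/2}\le\int_0^\infty\tfrac32(1+u)^{-5/2}\,\kappa(1+u)\sigma n\,du=\frac d{32}.$$

If a random array has $\mathbb Ee_j^2\le\sigma^2/4$ for all $j$, then $\mathbb Ez_j^2\le4$. By Markov's inequality, it is $\sigma$-good with probability at least $1/2$.

At the top scale, $\sigma>1/(192\kappa)$. A $(\sigma/2)$-net of $\Delta$ then has $n^{O(k)}$ points, and one of them has good beliefs. We start from a uniformly chosen point of this net.

**One refinement.** Suppose that $\hat b$ is $\sigma$-good. Decode it to $\hat x$, and let $D=\{j:\mu_j(\hat x_j)<1\}$.

For $j\in D\setminus A$, some label other than $\hat x_j$ is within $\tau\le\sigma$ of the best under $b(\mu)$, and $\hat x_j$ is within $2e_j$ of the best. Both margins at $j$ are therefore at most $\sigma+2e_j$. Thus $y_j,\hat y_j\le2z_j$ on $D\setminus A$, and these bounds are trivial on $A$. Also $y_j\le\hat y_jz_j$ for all $j$. It follows that

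$$\sum_j\hat y_j^{-3/2}\le\frac d4,\qquad|D|\le\sum_{j\in D}\hat y_j^{1/2}\le\sum_{j\in D}(2z_j)^{1/2}\Big(\frac{2z_j}{y_j}\Big)^{3/2}\le d. \tag{5}$$

A *draw* is either blank or a pair $(j,a)$ with $a\ne\hat x_j$. Its vector is zero if it is blank, and otherwise has $+1$ at $(j,a)$ and $-1$ at $(j,\hat x_j)$. From $s$ independent draws with vectors $v_1,\ldots,v_s$, form

$$\hat\mu=\hat x+\frac ds\sum_lv_l ,$$

and take $b(\hat\mu)$ as the next estimate. Note that $\|\hat\mu\|_1\le3n$.

We compare two laws for a draw. Each gives its remaining mass to the blank.

- The *informed* law gives $(j,a)$ probability $\mu_j(a)/d$.
- The *blind* law gives $(j,a)$ probability $\hat y_j^{-3/2}/(qd)$.

Both are well defined by Eq. 5. The procedure uses the blind law, which does not involve $\mu$. It aborts if that law is undefined, which cannot happen after a good estimate.

**Accuracy under the informed law.** Here $\mathbb E\hat\mu=\mu$. By Eq. 2, changing one draw changes each belief by at most $84Bd/(ns)$. By the bounded differences inequality (McDiarmid, 1989), a belief deviates from its mean by more than $84uBd/(n\sqrt s)$ with probability at most $2e^{-2u^2}$.

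To bound the bias, expand the belief in the entries of $\hat\mu-\hat x$. A monomial of degree $p<r$ involves $p$ distinct variables, and each draw touches at most one. Its mean is thus its value at $\mu$ multiplied by $s(s-1)\cdots(s-p+1)/s^p$, a factor within $r^2/s$ of one.

The absolute values of the nonconstant terms at $\mu$ sum to at most $42Bd/n$. This follows from Eq. 2, applied to the factors $|\theta_f|$ at $\hat x$ and at $\hat x+|\mu-\hat x|$. So the bias is at most $42r^2Bd/(ns)$.

Since $Bd/n=O(\sqrt k\,\sigma)$, suitable constants give two conclusions.

1. If $\sigma>\tau$ and $s=O(k)$, the new errors satisfy $\mathbb Ee_j^2\le\sigma^2/16$. The new estimate is $(\sigma/2)$-good with probability at least $1/2$.
2. If $\sigma=\tau$ and $s=O(k\log n)$, a union bound gives $\|b(\hat\mu)-b(\mu)\|\le\tau/36$ with probability at least $1/2$.

**Passing to the blind law.** Give a pair $(j,a)$ the cost $\log q+\frac32\log\hat y_j$, and the blank the cost $\log q$. Costs are nonnegative. They bound the logarithm of the ratio of informed to blind probability, since the blind law gives the blank probability at least $3/4$.

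By Eq. 5 and $\frac32\log y\le2\sqrt y$, the informed mean cost is at most $\log q+2$. The total cost of $s$ draws is therefore at most $4s(\log q+2)$ with informed probability at least $3/4$. Any event with informed probability at least $1/2$ consequently has blind probability at least

$$\t\frac14e^{-4s(\log q+2)} .$$

The initial choice succeeds with probability $n^{-O(k)}$. Given success so far, each of the $O(\log n)$ halvings succeeds with probability $e^{-O(k)}$, and the final step with probability $e^{-O(k\log n)}$. Their product gives Eq. 4. □

### A.2 Proof of Theorem 6

For $\mu\in\Delta$, let $\theta(\mu)$ be the expected score under the product distribution with these marginals. Let $x^*$ be the MAP assignment, and define

$$s_i^2=1-\sum_a\mu_i(a)^2,\qquad U=\sum_is_i,\qquad p=\sum_i\big(1-\mu_i(x_i^*)\big).$$

For any label $a$, we have $s_i^2\le2(1-\mu_i(a))$. In particular, $U^2\le2np$. Put $L=\log(nk/\eta)$ and $\gamma=\eta/(2q^2\phi n)$.

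**Fractional points are costly.** We first show that, for some $K=O(\phi L^2/\eta)$, with probability at least $1-\eta$,

$$\mathrm{MAP}-\theta(\mu)\ge\max\Big\{\frac{\gamma p}n,\ \frac{U^2}{Kn}\Big\}\qquad\text{for all }\mu\in\Delta. \tag{6}$$

For $\lambda\ge0$, define

$$M_j(\lambda)=\max_{\mu\in\Delta}\Big[\theta(\mu)+\lambda\sum_{i\le j}s_i\Big],$$

so that $M_0=\mathrm{MAP}$. In the problem defining $M_{j-1}$, fix variable $j$ to each label in turn, and let $\gamma_j(\lambda)$ be the margin of the resulting $q$ optimal values. These values equal $\theta_j$ plus a vector independent of $\theta_j$. So Eq. 1 applies to $\gamma_j(\lambda)$.

The objective of $M_{j-1}$ is linear in $\mu_j$. Placing mass $u$ off the best label thus loses at least $u\gamma_j(\lambda)$ against $M_{j-1}$, while the new term gains at most $\lambda\min(1,\sqrt{2u})$. Therefore

$$M_j(\lambda)-M_{j-1}(\lambda)\le\min\Big\{\lambda,\frac{\lambda^2}{2\gamma_j(\lambda)}\Big\}. \tag{7}$$

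Let $\lambda_0=\gamma/(2n)$. For $\lambda\ge\lambda_0$, integrating Eq. 1 shows that the right side has mean $O(\phi L\lambda^2)$. Likewise, $1/\max(\gamma_j(0),\gamma)$ has mean $O(\phi L)$. Consequently

$$X=\sum_j\frac1{\max(\gamma_j(0),\gamma)}+\sum_{\lambda=2^l\lambda_0\le2/\phi,\ l\ge0}\frac{M_n(\lambda)-\mathrm{MAP}}{\lambda^2}$$

has mean $O(\phi nL^2)$. With probability at least $1-\eta$, we have both $X=O(\phi nL^2/\eta)$ and $\gamma_j(0)\ge\gamma$ for all $j$.

On this event, every assignment other than $x^*$ loses at least $\gamma$. A sample from $\mu$ differs from $x^*$ with probability at least $p/n$. This gives the first bound in Eq. 6.

For the second, we claim that $M_n(\lambda)\le\mathrm{MAP}+Kn\lambda^2/4$ for all $\lambda$.

- For $\lambda_0\le\lambda\le1/\phi$, use the bound on $X$ and monotonicity in $\lambda$.
- For larger $\lambda$, use $n\lambda\le\phi n\lambda^2$.
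- For smaller $\lambda$, we have $\gamma_j(\lambda)\ge\gamma_j(0)-n\lambda\ge\gamma_j(0)/2$. Use Eq. 7 and the first sum in $X$.

Taking $\lambda=2U/(Kn)$ proves Eq. 6.

**Correlations give little gain.** Let $\nu$ be feasible at a level at least $r$, with single-variable marginals $\mu$. For $1\le|T|<r$ and $i\notin T$, let $\omega_{iT}$ be the expected decrease in $s_i^2$ on conditioning on $x_T$. Equivalently,

$$\omega_{iT}=\sum_a\mathrm{Var}\big(\Pr[x_i=a\mid x_T]\big).$$

Two independent copies of $x_j$ differ with probability $s_j^2$. The indicator of any value of $x_T$ thus has variance at most $\sum_{j\in T}s_j^2$. Applying Cauchy–Schwarz to each covariance gives

$$\|\nu_{T\cup i}-\mu_i\otimes\nu_T\|_1\le q^r\sqrt{\omega_{iT}}\sum_{j\in T}s_j .$$

Separating one variable at a time, and using that marginalization contracts $\ell_1$ distances, gives

$$\Big\|\nu_f-\bigotimes_{i\in f}\mu_i\Big\|_1\le\sum_{i\in f}\|\nu_f-\mu_i\otimes\nu_{f\setminus i}\|_1 .$$

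Since $\sum_{T\ni j}n^{-|T|}\le e/n$, density now implies

$$\mathrm{val}(\nu)\le\theta(\mu)+\frac{B'\rho U^2}{n},\qquad B'=eq^rB,\qquad\rho=\max_T\frac1U\sum_{i\notin T}\sqrt{\omega_{iT}}\le1. \tag{8}$$

We set $\rho=0$ if $U=0$.

Let $\rho_0=\min(1,1/(2B'K))$. Averaging the two bounds in Eq. 6 and using Eq. 8 yields

$$\mathrm{val}(\nu)\le\mathrm{MAP}-\frac{\gamma p}{2n}+1[\rho>\rho_0]\,\frac{B'U^2}n. \tag{9}$$

**Conditioning.** If $\rho>\rho_0$, sample $x_T$ from $\nu_T$ for a maximizing $T$, and condition on it. The result is feasible at a level lower by $|T|$, and both $\mathrm{val}$ and $p$ are preserved in expectation.

Use primes for the new quantities, and sum only over variables with $s_i>0$. Two applications of Cauchy–Schwarz give

$$\mathbb EU'^2\le U\sum_i\frac{\mathbb Es_i'^2}{s_i}\le U^2-U\sum_{i\notin T}\frac{\omega_{iT}}{s_i}\le(1-\rho_0^2)U^2 .$$

Start at level $t=r(h+1)$. Condition up to $h$ times, stopping as soon as $\rho\le\rho_0$. The outcomes that never stop contribute at most $e^{-h\rho_0^2}\cdot2np$ to the expectation of the final $U^2$, where $p$ is the initial value. Taking expectations in Eq. 9 gives

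$$\mathrm{val}(\nu)\le\mathrm{MAP}-p\Big(\frac\gamma{2n}-2B'e^{-h\rho_0^2}\Big).$$

For $h=\lceil\rho_0^{-2}\log(1+8B'n/\gamma)\rceil=O(kL^5/\eta^2)$, the bracket is positive. Every optimal $\nu$ therefore has $p=0$, and all its marginals are concentrated on $x^*$. □

### A.3 Proof of Theorem 2

Chen et al. (2006) show that, under ETH, one cannot decide whether an $N$-vertex graph has an $h$-clique in time $F(h)N^{o(h)}$, for any computable $F$. Their reduction is deterministic, so the randomized version follows from the randomized ETH. We encode this problem with $B^2=O(h)$ and $n=O_h(N^{19})$. Below, constants may depend on $h$, and bounded values of $N$ are handled by exhaustive search.

**A flat subspace.** Let $R$ be the least power of $4$ with $R\ge2h$. The $R\times R$ Sylvester–Hadamard matrix $H$ is symmetric, has entries $\pm1$ and trace zero, and satisfies $H^2=RI$. Its eigenspace $Y$ for the eigenvalue $\sqrt R$ has dimension $R/2$.

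Choose $h$ coordinates onto which $Y$ projects surjectively, and number them $1,\ldots,h$. There is a rational $\rho>0$, depending only on $h$, such that every vector in $[0,\rho]^h$ extends to a point of $Y$ in the box $Q=[-\frac12,\frac12]^R$.

**A function that detects cliques.** For $w\in Q$, put $z_t=Nw_t/\rho$. We use the following tests, each asking that a linear form lie in a set of integers:

- $z_t\in\{1,\ldots,N\}$, for $t\le h$;
- $Nz_t+z_u\in\{Nv+v':v,v'\text{ adjacent}\}$, for $t<u\le h$.

The quadratic spline

$$\beta(y)=\sum_{l=0}^3(-1)^l\binom3l\big(y+\tfrac32-l\big)_+^2$$

is nonnegative, vanishes outside $(-\frac32,\frac32)$, and has maximum $\beta(0)=\frac32$. Give a test $y\in E$ the score $\sum_{c\in E}\beta(6N(y-c))$. Let $W(w)$ be the total score, and let $W^*$ be $3/2$ times the number of tests.

If there is a clique, then $W=W^*$ somewhere in $Y\cap Q$. Conversely, suppose that all scores are positive. Each form is then within $1/(4N)$ of an allowed integer. Since $(N+2)/(4N)<1$, rounding the $z_t$ gives a clique. So without a clique, $W\le W^*-\frac32$ throughout $Q$.

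For suitable $\Gamma=O(N^3)$ and $S=O(N^2)$, we can write

$$W(w)=\Gamma^2\sum_{s=1}^S\epsilon_s\,(\ell_s(w))_+^2 .$$

Here $\epsilon_s=\pm1$, and each $\ell_s$ is affine with all coefficients, including the constant, at most $1/R$ in magnitude. In particular, $|\ell_s|\le1$ on $Q$.

**The model.** Take $S$ auxiliary groups of $n_1=N^{17}$ binary variables, and $R$ main groups of $n_0=Sn_1$ binary variables. Thus $n=(R+1)n_0$. Let $p_s$ and $w_t+\frac12$ be the fractions of ones in these groups. With independent $u_i$ uniform on $[0,1]$, define

$$\theta(x)=-\sum_iu_ix_i+\frac{n_0}2\Big(\sum_tw_t+\frac{w^\top Hw}{\sqrt R}\Big)+n_1\sum_s\Big(\epsilon_sp_s\ell_s(w)-\tfrac12\,1[\epsilon_s=-1]\,\ell_s(w)^2\Big).$$

This is a pairwise model, up to an additive constant. Every coefficient of $x_ix_j$ with $i\ne j$ has magnitude at most $2/(n_0\sqrt R)\le3\sqrt R/n$. So it is $B$-dense with $B=3\sqrt R$.

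Given the fraction $p$ of ones in a group of size $M$, it is best to put them on the smallest $u_i$. Their sum differs from $Mp^2/2$ by an error whose maximum over $p$ has mean $O(\sqrt M)$, since each uniform order statistic has variance at most $1/M$. The total error has mean $O(N^2\sqrt{n_1})$. Allowing the fractions to be arbitrary reals changes the optimum by $O(S)$.

Now use $\max_{0\le p\le1}(py-p^2/2)=y_+^2/2$ for $y\le1$, together with $(-y)_+^2-y^2=-y_+^2$. We obtain

$$\mathrm{MAP}=-\frac{Rn_0}8+\max_{w\in Q}\Big[-n_0\,\mathrm{dist}(w,Y)^2+\frac{n_1}{2\Gamma^2}W(w)\Big]+\mathcal E,\qquad\mathbb E|\mathcal E|=O(N^{10.5}).$$

The maximum differs by $\Omega(N^{11})$ between graphs with and without a clique. Comparing the MAP value with a threshold therefore decides the instance with probability $1-o(1)$. An algorithm as in the theorem would give a bounded-error clique algorithm running in time $F'(h)N^{o(h)}$. □

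### A.4 Proof of Theorem 7

Put $k'=1+\phi^2\|J\|_2^2$. Let $x^*$ be the MAP assignment, which is almost surely unique, and let $m_i=m_i(b(x^*))$. For $i\neq j$, we claim that

$$\Pr[m_i\le\xi]\le q^2\phi\xi,\qquad\Pr[m_i\le\xi,\ m_j\le\xi']\le q^4\phi^2\xi\xi'. \tag{10}$$

For the second bound, let $W(a,c)$ be the best score with $x_i=a$ and $x_j=c$, omitting $\theta_i$ and $\theta_j$. If $x^*$ uses $a,c$, and $a'$ is the runner-up at $i$, then

$$0\le\theta_i(a)-\theta_i(a')+W(a,c)-W(a',c)\le m_i .$$

The same holds at $j$. Condition on the other unary potentials, and take a union bound over the four labels. The first bound is proved in the same way with one variable.

Define integer weights $w_i=\min(n,\max(1,\lfloor\phi nm_i\rfloor))$. Eq. 10 gives $\Pr[w_i\le u,w_j\le v]\le4q^4uv/n^2$ for $1\le u,v\le n$. Summation by parts yields $\mathbb E[1/(w_iw_j)]=O(\log^2n/n^2)$. So for a constant $C\ge1$, with probability at least $0.99$,

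$$K:=\phi^2n^2\sum_{i\ne j}\frac{J_{ij}^2}{w_iw_j}\le Ck'\log^2n,\qquad|\{i:\phi nm_i<1\}|\le C .$$

Assume this event. Suppose that $\hat x$ differs from $x^*$ on a set $D$ of total weight at most $d$. Make $s=\lceil64qCk'\log^2n\rceil$ independent draws. Each equals $(j,x_j^*)$ with probability $w_j/d$ for $j\in D$, and is otherwise blank. Form $\hat\mu$ as in appendix A.1, but divide each vector by its weight $w_j$.

Beliefs are affine in a pairwise model, so $b(\hat\mu)$ is an unbiased estimate of $b(x^*)$. Its errors satisfy

$$\mathbb Ee_i^2\le\frac{4qd}s\sum_{j\neq i}\frac{J_{ij}^2}{w_j}.$$

Decoding $b(\hat\mu)$ can err at $i$ only if $m_i\le2e_i$. When $\phi nm_i\ge1$, this implies $w_i\le(2\phi ne_i)^2/w_i$. The expected weight of the new mistakes is thus at most

$$C+16qKd/s\le d/2\qquad\text{whenever } d\ge4C .$$

Hence some sequence of draws halves $d$. Starting from any assignment and $d=n^2$, we reach at most $4C$ mistakes in $O(\log n)$ rounds.

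The algorithm tries every variable, label and weight for each draw, which gives at most $(qn^2+1)^s$ choices per round. It then tries all changes of at most $4C$ variables, and returns the best assignment seen. Its running time is $\exp(O(k'\log^4n))$. □
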